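# Assortment Planning with Marginal Distributions and Random Purchase Capacities: Three Regimes of Approximability

Claude

*Autonomous unpublished manuscript*

The marginal distribution model (MDM) and its multi-purchase special cases give every customer the same purchase capacity. We study assortment planning when the marginals are arbitrary and the capacity is random, with a fixed law. The resulting demand formula also covers every random utility model with continuous marginals and a completely monotone Archimedean copula.

We give one algorithm whose guarantee is an index of the law alone. It allows a matroid constraint and a fixed number of knapsack constraints. For fixed accuracy it runs in polynomial time, counting one-dimensional integrals and quantiles as single steps. Unless P = NP, it is best possible in three regimes:

- For increasing-failure-rate, gamma and finitely supported capacities, it is an approximation scheme.
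- For geometric and negative binomial capacities with tail ratio $q_*$, the best guarantee under a cardinality constraint is exactly $q_*$.
- For Poisson, finite-mean Pareto and lognormal capacities, even the unconstrained problem on $Q$ products cannot be approximated within $Q^{1-\epsilon}$.

The positively dependent Frank and Ali–Mikhail–Haq copulas fall in the first regime. The Clayton, Gumbel and Joe copulas fall in the third at every positive level of dependence.

*Key words*: assortment optimization, marginal distribution model, multi-purchase choice, Archimedean copula, approximation algorithm, hardness of approximation

## 1. Introduction

A retailer choosing an assortment needs a demand model that is flexible enough to fit its data and structured enough to optimize. The MDM offers both, since each product may have its own utility distribution. Sun, Ahipasaoglu and Li, henceforth Sun et al., show that it contains the multiple-discrete-choice (MDC) model and the threshold utility model (TUM). They prove that profit-nested assortments earn half of the optimal profit. They also give an approximation scheme whose running time depends on how steep the demand curves are.

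Two restrictions underlie these results. First, all customers have the same purchase capacity, although basket sizes and budgets vary. The case study of Sun et al. handles this by padding every basket to a common size. Second, the MDM selects the dependence among utilities, so a modeler cannot combine the marginals with a copula of her choice. We show that removing either restriction leads to the same problem, and we organize the paper around four questions.

1. **Generality.** What does a random capacity add to the MDM?

   *Theorem 1 gives one demand formula for random capacities and for completely monotone Archimedean copulas. A constant capacity gives the MDM, and an exponential capacity gives independent utilities.*

2. **Approximation Algorithm.** What can be guaranteed for arbitrary marginals?

   *Profit-nested assortments lose their constant guarantee (Example 1). Theorem 2 defines an index of each law and gives an algorithm that attains it up to any fixed $\epsilon$, given basic numerical operations. It handles matroid and knapsack constraints. Sun et al. name constraints as a direction for future work.*

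3. **Approximation Threshold.** Can this guarantee be improved?

   *Unless P = NP, it cannot for three classes of laws (Theorem 3). The threshold is $1$ for smooth light tails. It is $q_*$ under a cardinality constraint for integer capacities with tail ratio $q_*\in(0,1)$. It is $0$ for Poisson, finite-mean Pareto and lognormal tails.*

4. **Dependence.** Which copulas keep the problem tractable?

   *Theorem 4 divides all completely monotone Archimedean copulas into two groups. If the frailty has finite mean and is bounded away from zero, there is an approximation scheme. Otherwise the problem encodes maximum independent set. This encoding proves NP-hardness when its numbers can be produced in polynomial time, as they can for the standard families.*

Section 2 reviews earlier work, and Section 3 introduces the model. Section 4 presents the algorithm, Section 5 the matching hardness results, and Section 6 concludes. Proofs are in the appendix.

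## 2. Literature Review

### 2.1. Marginal Distribution and Multi-Purchase Models

The MDM is due to Natarajan et al. (2009). Mishra et al. (2014) develop its theory, and Ruan et al. (2022) characterize the choice data it can represent. Zhang et al. (2021) and Gallego and Wang (2019) study assortments under MDC and TUM, each with a fixed capacity. Sun et al. unify these models, and theirs is the closest earlier work.

Bai et al. (2024) allow a random number of purchases and obtain approximation schemes, with logit utilities. He et al. (2026) prove strong inapproximability for a different logit-based multi-purchase model.

### 2.2. Product Assortment Problems

Under general random utility, Aouad et al. (2018) prove hardness within $Q^{1-\epsilon}$. Our reductions use their idea of encoding independent set through widely separated profits. What we add is an account of when a single fixed capacity law, or a single fixed copula, supports such an encoding.

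Approximation schemes are known for particular independent marginals, such as the exponomial model (Aouad et al. 2023) and monotone-hazard-rate values in pricing (Cai and Daskalakis 2015). Berbeglia and Joret (2020) and Gallego and Berbeglia (2022) bound the performance of profit-nested assortments. Khodabakhsh et al. (2024) show that a random outside option can defeat threshold rules, and Example 1 is an instance of that effect.

Our algorithm finishes by enumerating the most valuable products and rounding a linear program. This step follows Frieze and Clarke (1984) and Grandoni et al. (2014). The new step shows when a bounded number of linear constraints suffices. For copulas we use the frailty representation of Marshall and Olkin (1988); see also McNeil and Nešlehová (2009).

| capacity law | copula with positive dependence | guarantee | source |
|---|---|---|---|
| constant | – | $1/2$ by profit nesting; $1-\epsilon$ in time depending on steepness | Sun et al. |
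| increasing failure rate, gamma, finite support | Frank, Ali–Mikhail–Haq | $1-\epsilon$, with constraints | Theorem 3(a) |
| geometric, negative binomial | – | $q_*-\epsilon$; tight under a cardinality constraint | Theorem 3(b) |
| Poisson, finite-mean Pareto, lognormal | Clayton, Gumbel, Joe | $Q^{-(1-\epsilon)}$ is NP-hard | Theorem 3(c) |

**Table 1.** Approximability with arbitrary marginals.

## 3. Relations to Multi-Purchase and Copula Models

Let $\mathcal Q=\{1,\dots,Q\}$ be the products and let $0$ be the outside option. Each alternative has a continuous nondecreasing *demand curve* $g_j:[0,1]\to[0,\infty]$ with $g_j(0)=0$. Write $g_S=\sum_{j\in S}g_j$.

A customer with capacity $\kappa$ who is offered $S$ raises $t$ until $g_0(t)+g_S(t)=\kappa$ or $t=1$. She then buys $g_j(t)$ units of each $j\in S$. This amount equals $\int\mathbb 1\{g_0+g_S<\kappa\}\,dg_j$. With $\varphi(x)=\Pr(\kappa>x)$, expected sales are therefore

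$$x_j(S)=\int_0^1\varphi\big(g_0(t)+g_S(t)\big)\,dg_j(t),\qquad j\in S. \tag{1}$$

We use (1) for every nonincreasing, right-continuous $\varphi:(0,\infty)\to[0,\infty)$ with $0<\int\varphi<\infty$, and call such a function a *law*. Set $\varphi(0)=\varphi(0+)$, which may be infinite, and $\varphi(\infty)=0$. Integrals are read as

$$\int F\,dg_j=\int_0^{g_j(1)}F(t_j(y))\,dy,$$

where $t_j(y)$ is the first time at which $g_j$ reaches $y$.

A completely monotone Archimedean copula has generator $\psi(x)=\mathrm E\,e^{-Vx}$, where $V>0$ is a random variable called the *frailty*. With marginals $F_j$, the joint distribution function of the utilities is $\psi\big(\sum_j\psi^{-1}(F_j(z_j))\big)$.

**Theorem 1.**

*(a) Suppose that, for $0<t<1$, each $g_j(t)$ maximizes $u_j(y)-\lambda(t)y$ for a common shadow price $\lambda(t)$. A customer who exhausts her capacity at such a $t$ maximizes $\sum_{j\in S\cup\{0\}}u_j(y_j)$ subject to $\sum_j y_j=\kappa$.*

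*(b) Let the utilities have continuous marginals $F_j$ and the copula generated by $\psi$. Let $\lambda(t)$ decrease continuously from $+\infty$ to $-\infty$. Then the choice probabilities are given by (1) with $\varphi=-\psi'$ and $g_j(t)=\psi^{-1}(F_j(\lambda(t)))$.*

The proof is in Appendix A. With power utilities, part (a) gives MDC with a random capacity. With $u_j(y)=\int_{1-y}^1F_j^{-1}$, the curves are $g_j(t)=1-F_j(\lambda(t))$. A constant capacity then gives TUM, and capacity one gives the MDM.

In part (b), independence corresponds to $\varphi(x)=e^{-x}$. Conversely, any curves arise from some marginals. Extend them so that first $g_0$, and then all other curves, rise to infinity; this changes no sales.

## 4. Product Assortment under a Random Capacity

Let $p_j\ge0$ be the unit profits and $\Pi(S)=\sum_{j\in S}p_jx_j(S)$. The problem is

$$\Pi^*=\max_{S\in\mathcal F}\Pi(S). \tag{P}$$

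Here $\mathcal F$ consists of the independent sets of a matroid that satisfy $d$ knapsack constraints with nonnegative coefficients, and $d$ is fixed. This includes the unconstrained and cardinality-constrained problems. A partition matroid also covers pricing from finite menus, with one copy of a product for each price.

**Assumption 1.** *Each of the following counts as one step: testing independence in the matroid, evaluating a curve, computing an integral $\int_s^t\varphi(\beta+g_0+g_A)\,dg_j$ for a constant $\beta\ge0$ and $A\subseteq\mathcal Q$, and finding the upper limit at which a weighted sum of such integrals takes a given value.*

### 4.1. Failure of the Profit-Nested Heuristic

**Example 1.** Let $\varphi(x)=e^{-x}$, $Q=2K$ and $\Delta=\ln(2K)$. The curves move one at a time in rounds $k=1,\dots,K$. In round $k$, the curve $g_0$ rises to $k\Delta$, then $g_{k'}$ rises to infinity, and then $g_k$ rises to $1/K$. Set $p_{k'}=e^{k\Delta}$ and $p_k=Ke^{k\Delta}$.

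Offering $\{1,\dots,K\}$ earns at least $K/e$. The profit order is $K,K',K-1,(K-1)',\dots$, and the earliest primed product offered ends all later sales. A profit-nested assortment thus sells at most two products, each earning at most $1$. It obtains at most a $4e/Q$ fraction of the optimum.

### 4.2. An Index of the Capacity Law

The difficulty of (P) depends on whether $\varphi$ can react to quantities of many different sizes, one size at a time.

**Definition 1.** Fix $q\in(0,1)$ and an integer $n\ge2$. A *rung* is a triple $(b,f,c)$ of positive numbers with $f\le c$, $\varphi(b)>0$, and

$$\varphi(b+f)\ge(1-1/n)\,\varphi(b),\qquad \varphi(b+c)\le q\,\varphi(b).$$

A *$(q,n)$-ladder* is a sequence of rungs with $b_{k+1}\ge b_k+c_k$ and $f_{k+1}\ge nc_k$. The *retention index* is

$$\rho(\varphi)=\sup\{q:\text{ for some }n\text{, no }(q,n)\text{-ladder has }n\text{ rungs}\},$$

with $\sup\emptyset=0$.

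On each rung, $\varphi$ falls to at most a fraction $q$ of its value. Before falling, it is nearly flat over a distance much longer than every earlier rung.

### 4.3. Approximation Algorithm

Suppose that no $(q,n)$-ladder has $n$ rungs. For $\epsilon\in(0,1/8)$, define

$$J=\lceil n\ln(64/\epsilon)\rceil,\quad N=1+\lceil\epsilon^{-1}\ln(2nJ)\rceil,\quad r=\lceil 2nN/\epsilon\rceil,\quad \zeta=\frac{\epsilon}{r+d}.$$

**Algorithm 1.**

1. Delete the products that are infeasible alone. Let $d\bar\mu=\sum_jp_j\varphi(g_0+g_j)\,dg_j$, with total mass $W=\sum_j\Pi(\{j\})$. Choose a grid that cuts $[0,1]$ into $Qr$ intervals of equal $\bar\mu$-mass.

2. Enumerate all combinations of:
   - a set $H\in\mathcal F$ with $|H|\le1/\zeta$;
   - grid points $0=\tau_0<\dots<\tau_s$ with $s\le r$;
   - finite budgets $\beta_1,\dots,\beta_s$, where $\beta_i$ is $0$ or $g_j(\tau_i)(1-\epsilon)^{-l}$ for some $j\in\mathcal Q$ and integer $-1\le l\le\lceil\epsilon^{-1}\ln Q\rceil$;
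   - a cap $\nu=\zeta W2^{-l}$ for an integer $0\le l\le\log_2Q$.

3. For each combination, compute
$$v_j=p_j\sum_{i=1}^s\int_{\tau_{i-1}}^{\tau_i}\varphi(g_0+g_H+\beta_i)\,dg_j.$$

4. Find an optimal vertex $z$ of the following linear program. Its variables are indexed by the products $j\notin H$ with $g_j(\tau_s)<\infty$. It maximizes $\sum_j\min(v_j,\nu)z_j$ over the independence polytope of the matroid contracted by $H$. Its further constraints are the knapsack capacities left by $H$, and $\sum_jg_j(\tau_i)z_j\le\beta_i$ for every $i$.

5. Record $H\cup\{j:z_j=1\}$. Return the most profitable recorded assortment.

**Theorem 2.** *If no $(q,n)$-ladder has $n$ rungs, Algorithm 1 returns a feasible assortment with profit at least $(q-8\epsilon)\Pi^*$. Under Assumption 1, its running time is polynomial for fixed $n$, $\epsilon$ and $d$. Hence, for every fixed law and every $\epsilon>0$, problem (P) has a polynomial-time $(\rho(\varphi)-\epsilon)$-approximation.*

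The proof is in Appendix B. No bound on the profits or on the steepness of the curves is needed.

The proof cuts $[0,1]$ into blocks that carry similar amounts of optimal profit, and constrains the quantity sold only at the ends of the blocks. If this loses too much in many blocks, then $\varphi$ falls at many different scales. Optimality supplies a flat stretch before each fall, since otherwise a random subset of the optimal assortment would earn more. These stretches and falls would form a ladder.

## 5. Approximation Thresholds

### 5.1. Capacity Laws

Let $\bar\kappa=\sup\{x:\varphi(x)>0\}$, and let $h=-(\ln\varphi)'$ be the hazard rate. We consider three types of law.

- **Type A.** We have $\varphi(0+)<\infty$. For some $x_0<\bar\kappa$ and $C\ge1$, the function $\ln\varphi$ is locally absolutely continuous on $(x_0,\bar\kappa)$, and $h(x)\le Ch(y)$ for almost all $x\le y$ in this interval.
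- **Type B.** The capacity is integer valued, and $\Pr(\kappa>k)/\Pr(\kappa\ge k)\to q_*\in(0,1)$.
- **Type C.** The capacity is Poisson, or $\varphi$ is continuously differentiable on the relevant range and, for some $\eta\in(0,1)$, satisfies one of

$$1+\eta\le xh(x)\le\eta^{-1}\ln x\quad\text{for all large }x, \tag{2}$$

$$\eta\le xh(x)\le1-\eta\quad\text{for all small }x. \tag{3}$$

Type A includes all increasing-failure-rate laws, meaning those with log-concave $\varphi$. It includes gamma laws, whose hazard rates have a positive limit. It also includes finitely supported laws, for which $h=0$ near $\bar\kappa$. Type B includes geometric and negative binomial laws. Finite-mean Pareto laws and lognormal laws satisfy (2).

Our hardness results use piecewise-linear curves and profits with rational data. For them we assume that $\varphi(x)$ can be computed to relative error $\xi$ in time polynomial in the length of $x$, $|\ln\varphi(x)|$ and $1/\xi$. This holds for the named families with rational parameters.

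**Theorem 3.** *Fix a law and $\epsilon>0$. The algorithms below are under Assumption 1, and the hardness statements are under the preceding computability assumption.*

*(a) For Type A, problem (P) has a polynomial-time $(1-\epsilon)$-approximation. One running-time bound holds for all increasing-failure-rate laws.*

*(b) For Type B, problem (P) has a polynomial-time $(q_*-\epsilon)$-approximation. Obtaining $q_*+\epsilon$ is NP-hard under a single cardinality constraint. The unconstrained problem has no polynomial-time approximation scheme unless P = NP.*

*(c) For Type C, it is NP-hard to obtain a $Q^{-(1-\epsilon)}$ fraction of the optimum, even without constraints.*

The proof is in Appendix C. The exponent in (c) is best possible, since the best feasible single product earns at least $\Pi^*/Q$. Parts (a) and (b) show that rounding an exponential capacity up to an integer destroys the approximation scheme.

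The hard instances use profits of widely different sizes. Additive approximation remains possible for every law.

**Corollary 1.** *Fix any law and $\epsilon>0$, and suppose that Assumption 1 holds for step-function laws. Then (P) can be solved in polynomial time to additive error $\epsilon\max_jp_j\int\varphi$.*

### 5.2. Copulas

**Theorem 4.** *Fix a completely monotone Archimedean copula with frailty $V$. Let the marginals be specified through their curves, as in Theorem 1(b).*

*(a) If $\mathrm EV<\infty$ and $\operatorname{ess\,inf}V>0$, then (P) has a polynomial-time approximation scheme under Assumption 1.*

*(b) Otherwise, every graph on $Q\ge2$ vertices has an associated instance with $Q$ products and the following property. Each assortment $S$ contains an explicitly determined independent set $I(S)$, equal to $S$ when $S$ is independent, such that $\big|\Pi(S)-|I(S)|\big|\le2$.*

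*(c) For the Clayton copula with $\theta>0$, and the Gumbel and Joe copulas with $\theta>1$, where $\theta$ is fixed and rational, the unconstrained problem is NP-hard to approximate within $Q^{1-\epsilon}$.*

The positively dependent Frank and Ali–Mikhail–Haq copulas have logarithmic and geometric frailties on $\{1,2,\dots\}$, so (a) applies to them. The hardness also occurs outside the Archimedean family.

**Proposition 1.** *Fix a rational $\omega\in(0,1)$. Let $\xi_0,\dots,\xi_Q$ be jointly standard normal with common correlation $\omega$. Let each utility $U_j$ be a nondecreasing step function of $\xi_j$, given in the input, with ties broken by index. For every $\epsilon>0$, the unconstrained problem is NP-hard to approximate within $Q^{1-\epsilon}$.*

The last three results are proved in Appendix D.

## 6. Conclusion

Random purchase capacities and Archimedean dependence lead to the same extension of the MDM. In the three regimes studied here, the tails of one function determine how well assortments can be optimized with arbitrary marginals.

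Two questions remain open. We have not shown that $\rho(\varphi)$ is the threshold for every law outside these regimes; for some laws, ladders require numbers of exponential length. For Type B without constraints, we have shown only that the threshold lies in $[q_*,1)$.

## References

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237:123–134.

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6):1661–1669.

Aouad A, Feldman J, Segev D (2023) The exponomial choice model for assortment optimization: An alternative to the MNL model? *Management Science* 69(5).

Bai Y, Feldman J, Segev D, Topaloglu H, Wagner L (2024) Assortment optimization under the multi-purchase multinomial logit choice model. *Operations Research* 72(6).

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4):681–720.

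Cai Y, Daskalakis C (2015) Extreme value theorems for optimal multidimensional pricing. *Games and Economic Behavior* 92:266–305.

Frieze AM, Clarke MRB (1984) Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research* 15:100–109.

Gallego G, Berbeglia G (2022) Bounds, heuristics, and prophet inequalities for assortment optimization. arXiv:2109.14861.

Gallego G, Wang R (2019) Threshold utility model with applications to retailing and discrete choice models. SSRN 3420155.

Grandoni F, Ravi R, Singh M, Zenklusen R (2014) New approaches to multi-objective optimization. *Mathematical Programming* 146:525–554.

He T, Wu Z, Zhang Y (2026) Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

Khodabakhsh A, Pountourakis E, Taggart S (2024) Simple delegated choice. *Proceedings of SODA*.

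Marshall AW, Olkin I (1988) Families of multivariate distributions. *Journal of the American Statistical Association* 83:834–841.

McNeil AJ, Nešlehová J (2009) Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Annals of Statistics* 37(5B):3059–3097.

Mishra VK, Natarajan K, Padmanabhan D, Teo CP, Li X (2014) On theoretical and empirical aspects of marginal distribution choice models. *Management Science* 60(6):1511–1531.

Natarajan K, Song M, Teo CP (2009) Persistency model and its applications in choice modeling. *Management Science* 55(3):453–469.

Ruan Y, Li X, Murthy K, Natarajan K (2022) A nonparametric approach with marginals for modeling consumer choice. arXiv:2208.06115.

Sun Z, Ahipasaoglu SD, Li X. A unified analysis for assortment planning with marginal distributions. Working paper, Optimization Online.

Zhang H, Piri H, Huh WT, Li H (2021) Assortment optimization under multiple-discrete customer choices. SSRN 3988982.

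Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3:103–128.

# Appendix

## A. Proof of Theorem 1

For (a), let $t$ be the stopping time and let $y$ be any bundle of total size $\kappa$. Sum the inequalities

$$u_j(y_j)-\lambda(t)y_j\le u_j(g_j(t))-\lambda(t)g_j(t)$$

over $j\in S\cup\{0\}$. The terms containing $\lambda(t)$ cancel.

For (b), take the utilities to be independent given $V$, with $\Pr(U_j\le\lambda(t)\mid V)=e^{-Vg_j(t)}$. Averaging over $V$ gives the stated joint distribution. Given $V$, product $j$ has the largest utility in $S\cup\{0\}$ with probability

$$\int\prod_{i\in(S\cup\{0\})\setminus\{j\}}e^{-Vg_i}\cdot Ve^{-Vg_j}\,dg_j=\int Ve^{-V(g_0+g_S)}\,dg_j.$$

Now use $\mathrm E[Ve^{-Vx}]=-\psi'(x)$. ∎

## B. Proof of Theorem 2

Assume $\Pi^*>0$ and let $S^*$ be optimal. For $H\subseteq S^*$, write

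$$a=g_0+g_H,\qquad Z=g_{S^*\setminus H},\qquad dP=\sum_{j\in S^*}p_j\,dg_j,\qquad d\mu=\varphi(a+Z)\,dP.$$

The measure $\mu$ does not depend on $H$. It has mass $\Pi^*$ and satisfies $\mu\le\bar\mu$. Since every remaining singleton is feasible, $\Pi^*\le W\le Q\Pi^*$.

### B.1. A Consequence of Optimality

**Lemma 1.** $\int\varphi(a+Z/2)\,dP\le64\,\Pi^*$.

**Proof.** For every nonnegative nondecreasing function $A$,

$$\int\varphi(A+g_j/4)\,dg_j\le4\int\varphi(A+g_j)\,dg_j. \tag{4}$$

Indeed, substituting $y=4z$ turns the left side into $4\int_0^{g_j(1)/4}\varphi(A(t_j(4z))+z)\,dz$, and $A(t_j(4z))\ge A(t_j(z))$.

Offer $H$ together with a random set $R$ that contains each product of $S^*\setminus H$ independently with probability $1/8$. This assortment is feasible. For each $t$ and $j$, Markov's inequality gives $g_{R\setminus\{j\}}(t)\le Z(t)/4$ with probability at least $1/2$. This event is independent of whether $j\in R$.

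A product $j\in H$ therefore has expected sales at least $\frac12\int\varphi(a+Z/2)\,dg_j$. For $j\in S^*\setminus H$, inequality (4) and $g_j\le Z$ give expected sales at least

$$\frac1{16}\int\varphi(a+Z/4+g_j)\,dg_j\ge\frac1{64}\int\varphi(a+Z/2)\,dg_j.$$

Multiply by $p_j$ and sum. The expected profit is at most $\Pi^*$. ∎

Call $t$ *tame* if $\varphi(a+Z/2)\le(64/\epsilon)\varphi(a+Z)$ at $t$. By Lemma 1, the times that are not tame have $\mu$-mass at most $\epsilon\Pi^*$.

### B.2. The Correct Guess

Some enumerated cap satisfies $\zeta\Pi^*\le\nu\le2\zeta\Pi^*$. Take

$$H=\{j\in S^*:p_jx_j(S^*)>\nu\},$$

so that $|H|\le1/\zeta$.

Each grid interval has $\mu$-mass at most $\Pi^*/r$. Start from $\tau_0=0$. While the remaining mass exceeds $2\Pi^*/r$, let $\tau_i$ be the first grid point for which the *block* $(\tau_{i-1},\tau_i]$ has mass at least $\Pi^*/r$.

This creates $s\le r$ blocks, each of mass at most $2\Pi^*/r$. The mass after $\tau_s$ is positive and at most $2\Pi^*/r$. Its positivity implies that $a+Z$ is finite at $\tau_s$.

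The number $Z(\tau_i)$ lies between its largest summand and $Q$ times that summand. Hence some enumerated budgets satisfy

$$(1-\epsilon)^2Z(\tau_i)\le\beta_i\le(1-\epsilon)Z(\tau_i). \tag{5}$$

Call block $i$ *bad* if it contains a tame time $t$ with

$$\varphi(a(t)+\beta_i)<q\,\varphi(a(t)+Z(t)). \tag{6}$$

**Lemma 2.** *There are fewer than $nN$ bad blocks.*

**Proof.** Suppose that $i_1<\dots<i_{nN}$ are bad, with witnessing times $t_1<\dots<t_{nN}$. By (5), (6) and monotonicity,

$$Z(t_k)<\beta_{i_k}\le(1-\epsilon)Z(\tau_{i_k}),\qquad Z(\tau_{i_k})\le Z(t_{k+1}).$$

Thus $Z(t_k)>0$ for $k\ge2$, and

$$Z(t_{k+N})\ge(1-\epsilon)^{-(N-1)}Z(\tau_{i_k})\ge2nJ\,Z(\tau_{i_k}). \tag{7}$$

Fix $k\in\{N,2N,\dots,nN\}$. Divide the interval from $a(t_k)+Z(t_k)/2$ to $a(t_k)+Z(t_k)$ into $J$ pieces of length $f_k=Z(t_k)/(2J)$. Since $t_k$ is tame, one piece $[b_k,b_k+f_k]$ satisfies

$$\frac{\varphi(b_k+f_k)}{\varphi(b_k)}\ge(\epsilon/64)^{1/J}\ge e^{-1/n}\ge1-\frac1n.$$

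Put $c_k=a(t_k)+\beta_{i_k}-b_k$. Then $f_k\le c_k\le Z(\tau_{i_k})$, and (6) gives $\varphi(b_k+c_k)\le q\varphi(b_k)$. So $(b_k,f_k,c_k)$ is a rung.

By (7), we have $f_{k+N}\ge nZ(\tau_{i_k})\ge nc_k$ and

$$b_{k+N}\ge a(t_{k+N})+Z(t_{k+N})/2\ge a(t_k)+Z(\tau_{i_k})\ge b_k+c_k.$$

These $n$ rungs form a $(q,n)$-ladder, a contradiction. ∎

### B.3. Main Proof

Let $G$ be the set of tame times in blocks that are not bad. Lemmas 1 and 2 give

$$\mu(G)\ge\Pi^*-\epsilon\Pi^*-nN\cdot2\Pi^*/r\ge(1-2\epsilon)\Pi^*.$$

For $j\in S^*$, let $R_j=p_j\int_G\varphi(a+Z)\,dg_j$. Since (6) fails on $G$, we have $v_j\ge qR_j$. For $j\in S^*\setminus H$ we also have $R_j\le\nu$, so $\min(v_j,\nu)\ge qR_j$.

By (5), the vector $(1-\epsilon)^2\mathbb 1_{S^*\setminus H}$ is feasible for the linear program. Its optimal value is therefore at least $(1-\epsilon)^2q\sum_{j\in S^*\setminus H}R_j$.

We use the following result of Grandoni et al. (2014): a point on a $k$-dimensional face of a matroid independence polytope has at most $2k$ fractional coordinates. Our program adds $s+d$ constraints to such a polytope, so each of its vertices lies on a face of dimension at most $s+d$. Dropping the fractional coordinates preserves feasibility and loses at most $2(r+d)\nu\le4\epsilon\Pi^*$.

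The recorded set $S$ satisfies $g_{S\setminus H}(t)\le\beta_i$ throughout block $i$. Consequently,

$$\Pi(S)\ge\sum_{j\in S}v_j\ge(1-\epsilon)^2q\,\mu(G)-4\epsilon\Pi^*\ge(q-8\epsilon)\Pi^*.$$

The numbers $r$ and $1/\zeta$ depend only on $n$, $\epsilon$ and $d$. The algorithm therefore solves polynomially many linear programs, each over a matroid polytope with a fixed number of further constraints. ∎

## C. Proof of Theorem 3

### C.1. The Algorithms

In any ladder, $\varphi(b_k)\le q^{k-1}\varphi(0+)$.

*Type A.* Fix $q<1$ and suppose that a $(q,n)$-ladder has $n$ rungs. For large $n$ we have $b_{n-1}>x_0$. Also $b_n+f_n<\bar\kappa$, since $\varphi(b_n+f_n)>0$.

The average of $h$ over $[b_{n-1},b_{n-1}+c_{n-1}]$ is at least $\ln(1/q)/c_{n-1}$. Hence

$$\ln2\ge\int_{b_n}^{b_n+f_n}h\ge\frac{f_n\ln(1/q)}{Cc_{n-1}}\ge\frac{n\ln(1/q)}{C}.$$

This fails for large $n$, so $\rho(\varphi)=1$. For increasing-failure-rate laws we may take $x_0=0$ and $C=1$, and $n$ then depends only on $q$.

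*Type B.* Fix $q<q_*<q'<1$. For all large $x$, we have $q<\varphi(x+1)/\varphi(x)<q'$. For large $n$, this applies at both $b_{n-1}$ and $b_n$, and $q'<1-1/n$. It follows that $c_{n-1}>1$ and $f_n<1$, contradicting $f_n\ge nc_{n-1}$. So $\rho(\varphi)\ge q_*$.

Theorem 2 now gives both algorithms.

### C.2. Encoding a Graph

Consider a $(q,4Q)$-ladder with $Q\ge2$ rungs. Say that rung $i$ *dominates* rung $k\ne i$ if

$$f_i\varphi(b_i)\ge2Q^2\int_{b_k}^{b_k+c_k}\varphi.$$

Call the ladder *separated* if, of every two rungs, one dominates the other.

Given a graph on $\mathcal Q$, call $k\in S$ *free* if no neighbor in $S$ dominates it. Let $I(S)$ be the set of free products. For a separated ladder, $I(S)$ is independent, and it equals $S$ when $S$ is independent.

**Lemma 3.** *From a separated ladder and a graph, one can construct an instance such that, for all $S$,*

$$|I(S)|-\tfrac12\le\Pi(S)\le|I(S)|+q|S|+1.$$

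**Proof.** The curves move in rounds $k=1,\dots,Q$, each with three linear phases.

1. The curve $g_0$ rises to $b_k$.
2. The curve of each neighbor that dominates $k$ rises by $c_k$.
3. The curve $g_k$ rises by $f_k/2$.

Choose rational profits with $1-\frac1{4Q}\le p_kf_k\varphi(b_k)/2\le1$.

If product $i$ moves in phase 2 of round $k$, it earns at most $p_i\int_{b_k}^{b_k+c_k}\varphi\le Q^{-2}$ there. All second phases together therefore earn at most $1$.

Before round $k$, the product curves sum to at most $Q\sum_{l<k}c_l\le f_k/2$. If $k$ is free, the argument of $\varphi$ stays in $[b_k,b_k+f_k]$ during phase 3. Product $k$ then earns between $(1-\frac1{4Q})^2\ge1-\frac1{2Q}$ and $1$ in that phase. If $k\in S$ is not free, the argument is at least $b_k+c_k$, and $k$ earns at most $q$ in that phase. Summing proves the lemma. ∎

### C.3. Constructing Separated Ladders

*Integer capacities.* Write $\pi_k=\Pr(\kappa>k)/\Pr(\kappa\ge k)$, and suppose that $\pi_k\le q$ for all $k>m$. Choose an integer $M$ between $8Q^2/\varphi(m+Q)$ and twice that number. Set

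$$f_k=M^{k-Q-1},\qquad c_k=2f_k,\qquad b_k=m+k-c_k.$$

Then $\varphi(b_k+f_k)=\varphi(b_k)$ and $\varphi(b_k+c_k)=\pi_{m+k}\varphi(b_k)$. The spacing conditions follow from $M\ge8Q$. For $i>k$,

$$f_i\varphi(b_i)\ge(M/2)\,c_k\,\varphi(m+Q)\ge2Q^2c_k.$$

Since $\varphi\le1$, rung $i$ dominates rung $k$.

For Type B and any fixed $q\in(q_*,1)$, we may take $m=Q$ once $Q$ is large. For a Poisson law with mean $\lambda$, we have $\pi_k\le\lambda/(k+1)$. Thus $m=\lceil\lambda Q\rceil$ gives $q=1/Q$. In both cases $\ln M=O(Q\ln Q)$.

*Conditions (2) and (3).* Let $A=\lceil1/\eta\rceil$ and $M=Q^{A(A+6)}$. Take $b_k=M^k$ under (2) and $b_k=M^{k-Q-1}$ under (3). Set $f_k=b_k/Q^3$ and $c_k=Q^Ab_k$. For large $Q$, all rungs lie where the condition holds, and the spacing conditions are satisfied.

The integral of $h$ over $[b_k,b_k+f_k]$ is $O(Q^{-2}\ln Q)$, which is at most $1/(4Q)$ for large $Q$. Also,

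$$\varphi(b_k+c_k)/\varphi(b_k)\le Q^{-A\eta}\le1/Q.$$

So these rungs form a $(1/Q,4Q)$-ladder.

The derivative of $\ln(x\varphi(x))$ with respect to $\ln x$ is $1-xh(x)$. It has constant sign and absolute value at least $\eta$. Any two rungs can therefore be labeled so that

$$b_i\varphi(b_i)\ge M^\eta b_k\varphi(b_k)\ge Q^{A+6}b_k\varphi(b_k).$$

Then $f_i\varphi(b_i)\ge Q^3c_k\varphi(b_k)$, so the ladder is separated.

In every construction, the ladder has polynomial bit length and $|\ln\varphi(b_k)|$ is polynomial in $Q$. The instance of Lemma 3 can thus be written in polynomial time.

### C.4. Hardness

Let $\alpha$ be the independence number of the graph. For every $\epsilon>0$, approximating maximum independent set within $Q^{1-\epsilon}$ is NP-hard (Zuckerman 2007).

*Type C.* Here $q=1/Q$. Lemma 3 gives $\Pi^*\ge\alpha-1/2$ and $|I(S)|\ge\Pi(S)-2$. Given a $Q^{-(1-\epsilon)}$-approximate assortment $S$, the larger of $I(S)$ and a single vertex approximates maximum independent set within $O(Q^{1-\epsilon})$. This proves (c).

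*Type B with a cardinality constraint.* We may assume $q_*+\epsilon\le1$. Take $q=q_*+\epsilon/2$, and run a $(q_*+\epsilon)$-approximation for every cardinality bound. When the bound is $\alpha$, its output satisfies

$$|I(S)|\ge(q_*+\epsilon)(\alpha-\tfrac12)-q\alpha-1\ge\epsilon\alpha/2-2.$$

This would give a constant-factor approximation for maximum independent set.

*Type B without constraints.* Maximum independent set on graphs of maximum degree three has no polynomial-time approximation scheme unless P = NP (Alimonti and Kann 2000).

Take such a graph on the vertices $K+1,\dots,2K$, with independence number $\alpha\ge K/4$. Attach a new pendant vertex $k$ to each $K+k$. Apply the integer construction with $Q=2K$ and $m=Q$, and multiply each pendant product's profit by $w=q_*/(1-q_*)$. Pendant products dominate no neighbor, so they never move in phase 2.

All product curves together rise by less than $1$, and $\varphi$ is constant between integers. A product $k$ that is not free therefore earns, in phase 3, exactly $\pi_{m+k}=q_*+o(1)$ times what it would earn if free.

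Let $S'$ be the set of original vertices in $S$. Then

$$\begin{aligned}\Pi(S)&\le w\big(K-(1-q_*)|S'|\big)+q_*|S'|+(1-q_*)|I(S')|+o(K)\\&=wK+(1-q_*)|I(S')|+o(K).\end{aligned}$$

Equality holds up to $o(K)$ when $S$ contains every pendant product. Since $\alpha\ge K/4$, an approximation scheme for the assortment problem would give one for independent set. This completes (b). ∎

## D. Remaining Proofs

### D.1. Proof of Corollary 1

Choose a law $\tilde\varphi$ with finitely many steps such that $\int|\varphi-\tilde\varphi|\le\epsilon\int\varphi$. It is of Type A. Since $dg_S\le d(g_0+g_S)$, replacing $\varphi$ by $\tilde\varphi$ changes each profit by at most $\max_jp_j\int|\varphi-\tilde\varphi|$. For the same reason, every profit under $\tilde\varphi$ is at most $\max_jp_j\int\tilde\varphi$. Apply Theorem 3(a) to $\tilde\varphi$ and rescale $\epsilon$. ∎

### D.2. Proof of Theorem 4

Here $\varphi(0+)=\mathrm EV$ and

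$$h(x)=\frac{\mathrm E[V^2e^{-Vx}]}{\mathrm E[Ve^{-Vx}]}.$$

This is the mean of $V$ under an exponential tilt. It is nonincreasing in $x$ and tends to $\operatorname{ess\,inf}V$.

Under the hypothesis of (a), $h$ lies between two positive constants on $[1,\infty)$. The law is then of Type A, which proves (a).

For (b), Lemma 3 shows that it suffices to build a separated $(1/Q,4Q)$-ladder with $Q$ rungs.

Suppose first that $\operatorname{ess\,inf}V=0$, so that $h\to0$. Build the ladder from left to right, with $f_1=1$ and $f_k=4Qc_{k-1}$. Choose $b_k$ beyond the preceding rung and large enough for two conditions. The first is that $\int_{b_k}^{b_k+f_k}h\le1/(4Q)$. The second is that $2Q^2\int_{b_k}^\infty\varphi\le f_i\varphi(b_i)$ for all $i<k$. Then choose $c_k\ge f_k$ with $\varphi(b_k+c_k)\le\varphi(b_k)/Q$.

Suppose next that $\mathrm EV=\infty$, so that $\varphi(0+)=\infty$. Build the ladder from right to left. Choose $y>0$ small enough that, for every $i>k$,

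$$y\le b_i,\qquad 4Qy\le f_i,\qquad 2Q^2\int_0^y\varphi\le f_i\varphi(b_i).$$

Choose $b_k\in(0,y)$ with $\varphi(b_k)\ge Q\varphi(y)$, and set $c_k=y-b_k$. By continuity, a sufficiently small $f_k$ completes the rung.

For (c), the three generators and the relevant limits are as follows.

| copula | $\psi(x)$ | limit of $xh(x)$ |
|---|---|---|
| Clayton | $(1+x)^{-1/\theta}$ | $1+1/\theta$ as $x\to\infty$ |
| Gumbel | $\exp(-x^{1/\theta})$ | $1-1/\theta$ as $x\to0$ |
| Joe | $1-(1-e^{-x})^{1/\theta}$ | $1-1/\theta$ as $x\to0$ |

The first satisfies (2) and the other two satisfy (3). Theorem 3(c) applies. ∎

### D.3. Proof of Proposition 1

Take a graph on $\mathcal Q$. Let $k_0$ be $\lfloor-\xi_0/Q\rfloor$ clipped to $[0,Q]$, and set $U_0=-3k_0$. For each product $j$, let $k_j$ be the integer in $[0,Q]$ nearest to $-\xi_j/(\omega Q)$. Define

$$U_j=\begin{cases}-3j+1,&k_j\le j,\\-3k_j+2,&k_j>j\text{ and }k_j\text{ is adjacent to }j,\\-3k_j-\tfrac12,&\text{otherwise.}\end{cases}$$

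Each utility is nondecreasing in its normal variable.

Product $j$ can be chosen only on the event $E_j=\{\xi_0\le-jQ\}$. Given $E_j$, we have $\xi_0\ge-jQ-1$ with probability at least $1-e^{-Q}$. Given $\xi_0$, every other $\xi_i$ is normal with mean $\omega\xi_0$ and variance less than one. A union bound shows that, given $E_j$, all of $k_0,\dots,k_Q$ equal $j$ with probability $1-e^{-\Omega(Q)}$.

On that event, $j\in S$ is chosen exactly when $S$ contains no neighbor of $j$ with a smaller index. Let $I(S)$ be the set of such products. It is independent, and it equals $S$ when $S$ is independent.

Let $p_j$ approximate $1/\Pr(E_j)$ to relative error $1/(2Q)$, which requires polynomially many bits. Then $\big|\Pi(S)-|I(S)|\big|\le1$ for large $Q$. The argument for Type C in Appendix C.4 finishes the proof. ∎
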